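# Topological Types That the Approximate Subdifferential Can Take at Every Point

Claude

*Autonomous unpublished manuscript*

Every nonempty compact subset of $\mathbb R^n$ is known to be homeomorphic to the approximate subdifferential, at one point, of a Lipschitz function of $n+1$ variables. We ask which types can occur at all points simultaneously. Let $n\ge2$ and let $K\subseteq\mathbb R^n$ be nonempty and compact. If $K$ has no isolated points, we construct a homeomorphism $h$ of $\mathbb R^n$ and a Lipschitz function on $\mathbb R^n$ whose approximate subdifferential equals $h(K)$ at every point. In particular, a Lipschitz function of two variables can have the same Cantor set as its approximate subdifferential everywhere. A complete classification follows. Among Lipschitz functions on $\mathbb R^n$, the type of $K$ always occurs at some point. It occurs almost everywhere if and only if $K$ is a singleton or uncountable, and everywhere if and only if $K$ is a singleton or has no isolated points.

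## 1. INTRODUCTION

The approximate subdifferential of Mordukhovich [14] and Ioffe [11, 12] may have nonconvex values, and Henrion [9, 10] investigated which topological types these values can have. He proved that each nonempty compact subset of a Hilbert space $\mathscr H$ is homeomorphic to the approximate subdifferential, at the origin, of a Lipschitz function on $\mathbb R\times\mathscr H$. The Cantor set is one example. For continuous functions of one variable he showed that there are at most two components, although disconnectedness can occur on a dense set. The functions that realize a prescribed type in [10] are concave. In finite dimensions their subdifferential is therefore a singleton almost everywhere.

Several authors have studied the behavior on large sets of points. Katriel [13] showed that on the line the approximate and Clarke subdifferentials of a Lipschitz function agree generically. In higher dimensions they may differ almost everywhere (Borwein, Borwein, and Wang [1]). Borwein, Moors, and Wang [2] proved that each nonempty weak\*-compact *convex* subset of the dual of a separable Banach space is the approximate subdifferential of a Lipschitz function at all points. Daniilidis, Deville, and Tapia-García [6] constructed a differentiable function whose subdifferential equals any given compact connected set with nonempty interior at some point.

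This leads to the question of which topological types can occur at *every* point. For $n\geq2$ and nonempty compact $K\subseteq\mathbb R^n$, it turns out that the only obstruction is an isolated point in a set with more than one point. No additional variable is needed, and the subdifferential can even be constant (Theorem 2.1). We also determine the types that occur almost everywhere (Theorem 2.2).

The main difficulty is that all subgradients must lie exactly in a set which may be totally disconnected. We therefore construct the function and the embedding of $K$ together. The passage through a sequence of open constraints follows the general pattern of convex integration [8, 16]. The shrinking of cells and the limit of homeomorphisms are familiar from geometric topology [7].

We recall the definitions. Open and closed Euclidean balls are denoted by $B(x,r)$ and $\bar B(x,r)$. For a continuous function $f$ of $n$ variables, the Dini subdifferential $\partial^-f(x)$ consists of all $p$ with
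$$f(y)\ge f(x)+\langle p,y-x\rangle-o(|y-x|).$$

**DEFINITION 1.1.** The approximate subdifferential $\partial_af(z)$ is the set of all limits of sequences $p_k\in\partial^-f(x_k)$ with $x_k\to z$.

For a Lipschitz function on a Banach space one sets $\partial_af(z)=\bigcap_L\limsup_{x\to z}\partial^-f_{x+L}(x)$ [12]. Here $L$ runs through the finite-dimensional subspaces, $f_{x+L}$ equals $f$ on $x+L$ and $+\infty$ elsewhere, and limits in the dual are weak\* limits. This version is needed only in Corollary 2.1.

We use the following standard facts on $\mathbb R^n$ [4, 15]. If $f$ is locally Lipschitz, then $\partial_af$ is upper semicontinuous with nonempty compact values. Adding a function that is strictly differentiable at $z$ translates $\partial_af(z)$ by its gradient. A continuous function whose Dini subgradients all have norm at most $\Lambda$ is $\Lambda$-Lipschitz.

The next lemma is the usual stability argument for viscosity subgradients (compare [5]). Its hypothesis survives small uniform perturbations of $f$.

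**LEMMA 1.1.** *Let $f$ be continuous on $\bar B(x,\rho)$, let $\varepsilon>0$, and suppose that*
$$f(y)>f(x)+\langle q,y-x\rangle-\varepsilon\rho\qquad\text{whenever } |y-x|=\rho. \tag{1}$$
*Then $f$ has a Dini subgradient in $B(q,\varepsilon)$ at some point of $B(x,\rho)$.*

*Proof.* For small $t>0$, the function $f(y)-\langle q,y\rangle+\varepsilon(|y-x|^2+t^2)^{1/2}$ attains its minimum over $\bar B(x,\rho)$ at an interior point. The last term is smooth, and its gradient has norm less than $\varepsilon$. ∎

## 2. RESULTS

We begin with the obstructions. Both follow from an analogue in $n$ variables of [10, Lemma 2.4].

**LEMMA 2.1.** *Let $f$ be Lipschitz near $z$ and have a Dini subgradient in $B(c,\rho)$ at $z$. If the boundary of $B(c,\rho)$ misses $\partial_af(z)$, then $\partial_af(z)\subseteq B(c,\rho)$.*

*Proof.* Put $g=f-\langle c,\cdot\rangle$. For small $r$, no Dini subgradient of $f$ at a point of $\bar B(z,r)$ lies on that boundary, and $g(y)>g(z)-\rho r$ for $|y-z|=r$. Hence, for $x$ near $z$, the function $g+\rho|\cdot-x|$ attains its minimum over $\bar B(z,r)$ at an interior point $y$.

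If $y\ne x$, then $c-\rho(y-x)/|y-x|\in\partial^-f(y)$, which is excluded. So the minimum is attained at $x$, for every $x$ near $z$. Thus $g$ is $\rho$-Lipschitz near $z$, and the assertion follows. ∎

**PROPOSITION 2.1.** *Let $f\colon\mathbb R^n\to\mathbb R$ be locally Lipschitz.*

1. *For almost every $z$, the set $\partial_af(z)$ is a singleton or uncountable.*
2. *For all $z$ outside a meager set, $\partial_af(z)$ is a singleton or has no isolated points.*

*Proof.* Suppose that $f$ is differentiable at $z$ and $\partial_af(z)$ is countable. Then Lemma 2.1 applies to arbitrarily small balls centered at $\nabla f(z)$, so $\partial_af(z)$ is a singleton. Rademacher's theorem gives the first assertion.

For an open ball $B$, let $E_B$ be the set of $z$ such that $\partial_af(z)$ misses the boundary of $B$ but has points both inside and outside $B$. Every neighborhood of a point of $E_B$ contains a point $x$ at which $f$ has a Dini subgradient in $B$ and $\partial_af(x)$ misses the boundary of $B$. By Lemma 2.1 and upper semicontinuity, $\partial_af\subseteq B$ near $x$. Hence $E_B$ is nowhere dense. If $\partial_af(z)$ has an isolated point and is not a singleton, then $z\in E_B$ for a ball $B$ with rational center and radius. ∎

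For the constructions we assume $n\ge2$. We first describe which slopes can be produced from a given one without leaving an open set $U\subseteq\mathbb R^n$.

A *chain in $U$ from $p$ to $q$* is a finite sequence $p=p_0,\dots,p_N=q$ in $U$ such that each $p_j$, $j\geq1$, lies in the convex hull of its predecessors or in the same component of $U$ as one of them. A set $S\subseteq U$ is *saturated* if it is a union of components of $U$ and $U\cap\operatorname{co}S=S$. We call $U$ *linked* if its only saturated subsets are $\emptyset$ and $U$.

Concatenation of chains shows that the endpoints of the chains starting at $p$ form a saturated set. In a linked set, therefore, there is a chain from any point to any other.

An *upper test function* for $f$ at $x$ is a $C^2$ function $\psi$ with $\psi\ge f$ near $x$ and $\psi(x)=f(x)$. If one exists, then $\partial^-f(x)\subseteq\{\nabla\psi(x)\}$.

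**LEMMA 2.2.** *Suppose that the open set $U$ contains a chain from $p$ to $q$. For every sufficiently small $\eta>0$ there are a compact set $L\subseteq U$ and a continuous function $\Psi$, vanishing outside $B(0,2)$, with the following properties.*

1. *At each $x$, $\Psi$ has an upper test function $\psi$ such that $p+\nabla\psi(x)\in L$ and $\nabla^2\psi(x)$ is not positive definite.*
2. *Near the origin, $\Psi(x)=\Psi(0)+\langle q-p,x\rangle-\frac\eta2|x|$.*
3. *$\Psi$ is of class $C^1$ outside a closed null set.*

*Proof.* For $1\le j\le N$ choose a piecewise polynomial $C^2$ path $\gamma_j\colon[j-1,j]\to U$ from a point of $\operatorname{co}\{p_0,\dots,p_{j-1}\}$ to $p_j$, constant near both ends. Put
$$\mu(s,x)=\min\{\langle p_0,x\rangle,\dots,\langle p_{j-1},x\rangle,\langle\gamma_j(s),x\rangle\},\qquad j-1\le s\le j.$$
Set $\mu(s,x)=\langle p,x\rangle$ for $s\le0$ and $\mu(s,x)=\min_{i\le N}\langle p_i,x\rangle$ for $s\ge N$. For $s$ near an integer $j\in[0,N]$ we have $\mu(s,x)=\min_{i\le j}\langle p_i,x\rangle$. So, locally in $s$, $\mu$ is a finite minimum of functions $\langle\gamma(s),x\rangle$, where $\gamma$ is some $\gamma_j$ or some constant $p_i$.

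Let $L$ be the closed $2\eta$-neighborhood of the union of these paths. It lies in $U$ if $\eta$ is small. Choose $\kappa>0$ with $\kappa|\gamma'|<\eta$ for all the paths. Choose a smooth function $b$ on $[0,\infty)$ with $-1\le b'\le0$, $b'=-1$ on $[0,1]$, and $b=0$ on $[2,\infty)$. With $s(x)=-\kappa\log|x|$ define
$$\Psi_0(x)=\mu(s(x),x)-\langle p,x\rangle+\eta b(|x|),\qquad \Psi_0(0)=\eta b(0).$$

At $x\ne0$, an active path $\gamma$ gives the upper test function $\psi(y)=\langle\gamma(s(y))-p,y\rangle+\eta b(|y|)$. Write $\hat x=x/|x|$ and $\beta=\eta b'(|x|)-\kappa\langle\gamma'(s(x)),\hat x\rangle$. For unit vectors $v\perp x$,
$$p+\nabla\psi(x)=\gamma(s(x))+\beta\hat x,\qquad \langle\nabla^2\psi(x)v,v\rangle=\beta/|x|.$$
We have $-2\eta\le\beta\le0$, because $b'=-1$ for $|x|\le1$ and $\gamma'=0$ for $|x|\ge1$. Thus $\Psi_0$ has property 1 away from the origin.

Let $R=e^{-N/\kappa}$ and
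$$\Psi_1(x)=\langle q-p,x\rangle+\eta b(0)-\tfrac\eta2|x|-\tfrac\eta4R.$$
On $\bar B(0,R)$ we have $\mu(s(x),x)\le\langle q,x\rangle$. Hence $\Psi_1>\Psi_0$ for $R/2<|x|\le R$, whereas $\Psi_1<\Psi_0$ near $0$. Let $\Psi=\min\{\Psi_0,\Psi_1\}$ on $B(0,R)$ and $\Psi=\Psi_0$ elsewhere. The concave function $\Psi_1$ has affine upper test functions whose gradients are within $\eta/2$ of $q-p$. Properties 1 and 2 follow.

Finally, $\Psi$ is smooth for $|x|>1$. Finitely many spheres divide the punctured unit ball into shells, on each of which $\Psi$ is a finite minimum of real analytic functions. Two distinct analytic functions on a shell agree only on a null set. This proves property 3. ∎

We now introduce the class in which the approximation takes place. A continuous function on an open set is *$U$-admissible* if at each point it has an upper test function whose gradient there lies in $U$ and whose Hessian there has a negative eigenvalue. All its Dini subgradients then belong to $U$. The negative eigenvalue will allow us to cut the set of subgradients into small pieces.

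Let $\mathscr A(U)$ be the set of $U$-admissible functions on $\mathbb R^n\setminus\{0\}$ that satisfy $f(2x)=2f(x)$. We extend them by $f(0)=0$ and use the norm $\|f\|=\sup_{x\neq0}|f(x)|/|x|$. The homogeneity serves to reduce all coverings to finite ones.

**LEMMA 2.3.** *Let $f\in\mathscr A(U)$ and $\varepsilon>0$. There are finitely many closed balls $B_i\subseteq\mathbb R^n\setminus\{0\}$ and quadratic polynomials $g_i$, with $\nabla g_i(B_i)\subseteq U$ and each Hessian having a negative eigenvalue, such that the following holds. Whenever continuous functions $\tilde g_i$ are uniformly close enough to $g_i$ on $B_i$, the function*
$$\tilde f(x)=\min\{2^m\tilde g_i(2^{-m}x)\mid m\in\mathbb Z,\ 2^{-m}x\in B_i\}$$
*satisfies $\|\tilde f-f\|\le\varepsilon$. Near each $x\neq0$ it is the minimum of the finitely many terms with $2^{-m}x\in\operatorname{int}B_i$. In particular, if $O$ is open and each $\tilde g_i$ is $O$-admissible on $\operatorname{int}B_i$, then $\tilde f\in\mathscr A(O)$.*

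*Proof.* At a point $x$ with $1\le|x|\le2$, take the second order Taylor polynomial of an upper test function as in the definition of admissibility. Add a small positive multiple of $|\cdot-x|^2$. The result still has a negative eigenvalue. On a small closed ball around $x$, its gradient lies in $U$ and it exceeds $f$ except at $x$. Now subtract a small positive constant.

By compactness we obtain finitely many pairs $(B_i,g_i)$ such that
$$g_i>f\ \text{ on the boundary of }B_i,\qquad g_i>f-\varepsilon|\cdot|\ \text{ on }B_i,$$
and such that the annulus $1\le|x|\le2$ is covered by smaller closed balls, concentric with the $B_i$, on which $g_i<f$. These inequalities persist for the $\tilde g_i$.

By homogeneity, $f-\varepsilon|\cdot|<\tilde f<f$ away from $0$. Only finitely many pairs $(i,m)$ are involved near a given $x\neq0$. A term with $2^{-m}x$ on the boundary of $B_i$ exceeds $f$ near $x$, so it is inactive there. The last assertion follows by rescaling an upper test function of an active term. ∎

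The first of our two operations on $\mathscr A(U)$ inserts a prescribed slope into a prescribed ball.

**LEMMA 2.4.** *Let $U$ be linked, $f\in\mathscr A(U)$, $q\in U$, and $\varepsilon>0$. Let $G\subseteq\mathbb R^n\setminus\{0\}$ be an open ball. Then some $\tilde f\in\mathscr A(U)$ with $\|\tilde f-f\|<\varepsilon$ satisfies (1) on a ball $\bar B(x,\rho)\subseteq G$.*

*Proof.* By Lemma 2.3 we may assume that $f$ is locally a finite minimum of rescaled polynomials $g_i$. It then coincides with one of them, say $g$, on a ball $G'\subseteq G$. We take $G'$ disjoint from its dilates $2^mG'$, $m\ne0$. The following changes have compact support in $G'$ and are copied to the dilates by homogeneity.

Let $x$ be the center of $G'$ and $p=\nabla g(x)$. Use orthonormal coordinates $(u,t)\in\mathbb R^{n-1}\times\mathbb R$ centered at $x$ in which $\partial_t^2g<0$. Let $\chi$ be a smooth cutoff function on $\mathbb R$, equal to $1$ near $0$, and put
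$$\tilde g=g-M|u|^2\chi(|u|/\delta)\chi(t/d).$$
Fix $d$ small, and fix $M$ so large that $\nabla^2\tilde g(x)$ is negative definite. As $\delta\to0$, the gradient changes by $O(\delta)$, while the values and $\partial_t^2g$ change by $O(\delta^2)$. Hence $\tilde g$ is $U$-admissible for small $\delta$, and $\nabla\tilde g(x)=p$.

Take $\Psi$ from Lemma 2.2 with $\eta<\varepsilon$, and set $\tilde f=\tilde g+\lambda\Psi((\cdot-x)/\lambda)$. If $\lambda>0$ is small, then on $\bar B(x,2\lambda)$ the Hessian of $\tilde g$ is negative definite and $\nabla\tilde g=p+O(\lambda)$. Property 1 shows that $\tilde f$ is $U$-admissible. By property 2,
$$\tilde f(y)=\tilde f(x)+\langle q,y-x\rangle-\tfrac\eta2|y-x|+O(|y-x|^2),$$
which gives (1) for small $\rho$. All the changes can be made arbitrarily small in norm. ∎

The second operation confines the subgradients to small disjoint cells. An *$\varepsilon$-system* is a finite family of sets $D_i=\varphi(E_i)$ of diameter less than $\varepsilon$, where $\varphi$ is a homeomorphism of $\mathbb R^n$ and the $E_i$ are pairwise disjoint closed balls. We call $D_i$ a *cell*, and the image of the center of $E_i$ its *center*. The system *covers* a set if the interiors of its cells do.

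We shall use radial contractions. A compact subset of a bounded open convex set $N$ can be mapped into any neighborhood of any point of $N$ by a homeomorphism of $\mathbb R^n$ that is the identity outside $N$.

**LEMMA 2.5.** *Suppose that a compact set $Z$ is covered by an $\varepsilon$-system. There is $\delta>0$ such that, for every finite family of pairwise disjoint compact convex sets $Z_j$ of diameter less than $\delta$, the set $Z\cup\bigcup_jZ_j$ is covered by an $\varepsilon$-system.*

*Proof.* Let $D_i=\varphi(E_i)$ be the given cells. Choose $\delta<\varepsilon$ such that $\operatorname{diam}D_i+2\delta<\varepsilon$ and the closed $\delta$-neighborhood of $Z\cap D_i$ lies in $\operatorname{int}D_i$, for all $i$.

Enclose the $Z_j$ in pairwise disjoint open convex sets $N_j$ of diameter less than $\delta$. The boundaries of the $D_i$ are nowhere dense. So there are closed balls $E_j'$ such that $\varphi(E'_j)$ lies in $N_j$ and is either inside some $D_i$ or disjoint from all of them. Radial contractions in the $N_j$ give a homeomorphism $\omega$ that moves points by less than $\delta$ and maps each $Z_j$ into $\operatorname{int}\varphi(E_j')$.

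The required system consists of the sets $\omega^{-1}(D_i)$, together with those $\omega^{-1}(\varphi(E_j'))$ for which $\varphi(E'_j)$ misses every $D_i$. ∎

**LEMMA 2.6.** *Let $f\in\mathscr A(U)$, let $F\subseteq U$ be finite, and let $\varepsilon>0$. There is an $\varepsilon$-system $\{D_j\}$ that covers $F$ and whose cells all meet $U$, and there is $\tilde f\in\mathscr A(\bigcup_j\operatorname{int}D_j)$ with $\|\tilde f-f\|\le\varepsilon$.*

*Proof.* Take the pairs $(B_i,g_i)$ from Lemma 2.3, and consider one of them, $(B,g)$. Let $A=\nabla^2g$, choose a unit vector $e$ with $\langle Ae,e\rangle<0$, and let $\pi$ be the orthogonal projection onto $e^\perp$. For large $M$, the matrix $C=M\pi-A$ is positive definite.

Since $Ae\ne0$, for every $\delta>0$ there is a finite $\delta$-net $\{x_\nu\}\subseteq B$ for which the numbers $\langle\nabla g(x_\nu),e\rangle$ are pairwise different. Put
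$$Q_\nu(x)=g(x)+\tfrac12\langle C(x-x_\nu),x-x_\nu\rangle,\qquad \hat g=\min_\nu Q_\nu.$$
Then $\hat g-g=O(\delta^2)$ on $B$. If $Q_\nu$ is active at $x\in B$, then $|x-x_\nu|\le c\delta$, where $c$ depends only on $C$. Consequently
$$\nabla Q_\nu(x)=\nabla g(x_\nu)+M\pi(x-x_\nu)\in Z_\nu:=\nabla g(x_\nu)+\{v\in e^\perp\mid |v|\le Mc\delta\}.$$
The disks $Z_\nu$ lie in distinct parallel hyperplanes, so they are pairwise disjoint. For small $\delta$ they are contained in $U$.

Start with an $\varepsilon$-system of small balls covering $F$. Treat the pairs $(B_i,g_i)$ one after another. Each time choose the net so fine that $\hat g_i$ is as close to $g_i$ as Lemma 2.3 requires, and that Lemma 2.5 allows the new disks to be added to the set already covered. We obtain an $\varepsilon$-system covering $F$ and all the disks. Discard the cells that miss $U$, and let $O$ be the union of the interiors of the others.

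For small $\eta>0$, each function $\hat g_i-\eta|\cdot|^2$ is $O$-admissible on $\operatorname{int}B_i$. Indeed, its upper test functions $Q_\nu-\eta|\cdot|^2$ have the Hessian $M\pi-2\eta I$, which is negative in the direction $e$. Now apply Lemma 2.3 to these functions. ∎

The last preparation is a familiar way of moving finitely many points with control of the displacement.

**LEMMA 2.7.** *Let $a_1,\dots,a_l$ be distinct points of $\mathbb R^n$, and let $b_1,\dots,b_l$ be distinct as well. Suppose that the segments $[a_i,b_i]$ have length less than $r$ and lie in an open set $V$. Then some homeomorphism of $\mathbb R^n$ maps each $a_i$ to $b_i$, moves all points by less than $r$, and is the identity outside a compact subset of $V$.*

*Proof.* Put $c_i(t)=(1-t)a_i+tb_i+t(1-t)w_i$ for $0\le t\le1$. A collision $c_i(t)=c_j(t)$, $i\ne j$, forces $w_i-w_j$ to lie on a fixed smooth curve, which is a null set because $n\ge2$. We can thus choose small $w_i$ such that there are no collisions, the paths stay in $V$, and $|c_i'|<r$.

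Let $0\le\chi\le1$ be smooth, with $\chi(0)=1$ and sufficiently small support. The time-one map of the vector field $\sum_i\chi(x-c_i(t))c_i'(t)$ has the required properties. ∎

Recall that an uncountable compact set $K\subseteq\mathbb R^n$ is the union of a countable set and its *perfect kernel* $P$, which is nonempty, compact, and without isolated points. If $K$ has no isolated points, then $P=K$. The first assertion below is our main result. The second will be used for sets with isolated points.

**THEOREM 2.1.** *Let $n\ge2$, and let $K\subseteq\mathbb R^n$ be compact and uncountable, with perfect kernel $P$. There are a homeomorphism $h$ of $\mathbb R^n$ and a Lipschitz function $f\colon\mathbb R^n\to\mathbb R$ such that:*

1. *$\partial_af(z)=h(P)$ for every $z\in\mathbb R^n$.*
2. *Every open set containing $h(K)$ contains a chain from any point of $h(P)$ to any point of $h(K)$.*

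*If $K$ is connected, then $h$ can be chosen arbitrarily close to the identity in the uniform distance.*

*Proof.* For radii $r_k>0$ still to be chosen, put $V_k=\{x\mid\operatorname{dist}(x,P)<r_k\}$. Choose $r_0$ such that $V_0$ is connected and contains $K$. Any $r_0>\operatorname{diam}K$ will do, and if $K$ is connected then any $r_0>0$ will do.

We construct homeomorphisms $h_k$, each equal to the identity outside a bounded set, together with functions $f_k$ and numbers $\tau_k$. Writing $U_k=h_k(V_k)$, we require that
$$U_k\text{ is linked},\qquad h_k(K)\subseteq\operatorname{co}U_k,\qquad f_k\in\mathscr A(U_k), \tag{2}$$
$$|x-y|\le r_k\ \Longrightarrow\ |h_k(x)-h_k(y)|\le\tau_k. \tag{3}$$
Start with $h_0=\mathrm{id}$, $\tau_0=r_0$, and $f_0(x)=\langle p_0,x\rangle-\frac{r_0}2|x|$, where $p_0\in P$.

Fix a sequence of pairs $(G_k,u_k)$, with $G_k$ taken from a countable base of balls for $\mathbb R^n\setminus\{0\}$ and $u_k$ from a countable dense subset of $P$. Every such pair is to occur infinitely often. Suppose that stage $k$ has been reached.

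*Step 1: Spreading $P$ through $U_k$.* Choose $\sigma=\sigma_k\in(0,2^{-k}r_0/62]$ such that
$$|p-q|\le10\sigma\ \Longrightarrow\ |h_k^{-1}(p)-h_k^{-1}(q)|\le r_k. \tag{4}$$
Take finitely many distinct points $b_i\in U_k$ such that the balls $B(b_i,\sigma)$ cover $U_k$. Since $P$ has no isolated points, there are distinct $a_i\in P$ with $|a_i-h_k^{-1}(b_i)|<r_k$. Lemma 2.7 gives a homeomorphism $\zeta$, supported in $V_k$ and moving points by less than $r_k$, with $\zeta(a_i)=h_k^{-1}(b_i)$. Put $h'=h_k\circ\zeta$. Then
$$h'(V_k)=U_k,\qquad b_i\in h'(P),\qquad h'(K)\subseteq\operatorname{co}U_k.$$

Choose $r_{k+1}\le r_k/2$ such that $|x-y|\le r_{k+1}$ implies $|h'(x)-h'(y)|\le\sigma$. The set $h'(V_{k+1})\subseteq U_k$ has finitely many components $W_1,\dots,W_l$. Every point of $U_k$ is at distance less than $\sigma$ from one of them.

*Step 2: Marking points.* The set $U_k$ is linked and has finitely many components. For each union $S$ of components with $\emptyset\ne S\ne U_k$, choose a finite subset of $S$ and a point of $U_k\setminus S$ in its convex hull. Let $F_1$ consist of all these points and all the $b_i$. Give each $p\in F_1$ a label $\alpha\in\{1,\dots,l\}$ with $\operatorname{dist}(p,W_\alpha)<\sigma$.

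Next, for each ordered pair $\alpha\ne\beta$ with $\operatorname{dist}(W_\alpha,W_\beta)<2\sigma$, choose a short segment in $W_\alpha$ whose midpoint is at distance less than $2\sigma$ from $W_\beta$. Label its endpoints $\alpha$ and its midpoint $\beta$. These new points can be taken distinct from each other and from those of $F_1$.

Let $F\subseteq U_k$ be the set of all labeled points. A point with label $\alpha$ is at distance less than $2\sigma$ from $W_\alpha$.

*Step 3: Changing the function.* By Lemma 2.4, there is $\tilde f_k\in\mathscr A(U_k)$, arbitrarily close to $f_k$, and a ball $\bar B(x_k,\rho_k)\subseteq G_k$ such that
$$\tilde f_k(y)>\tilde f_k(x_k)+\langle h_k(u_k),y-x_k\rangle-2^{-k}\rho_k\qquad\text{for }|y-x_k|=\rho_k. \tag{5}$$
Apply Lemma 2.6 to $\tilde f_k$ and $F$. We obtain cells $D_j$ and a function $f_{k+1}\in\mathscr A(\bigcup_j\operatorname{int}D_j)$ arbitrarily close to $\tilde f_k$. We require each cell to have diameter less than $\sigma$ and to contain at most one point of $F$.

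At all stages, the changes of the function are taken so small that their norms sum to at most $r_0/4$, and that each inequality (5) remains valid for the limit function. This is possible because (5) is an open condition, and only finitely many such conditions precede any given change.

*Step 4: Engulfing the cells.* A cell containing a point of $F$ inherits its label. Any other cell meets $U_k$, and it receives a label $\alpha$ with $\operatorname{dist}(D_j,W_\alpha)<\sigma$. Denote the label of $D_j$ by $\alpha(j)$. The center $c_j$ of $D_j$ is at distance less than $3\sigma$ from $W_{\alpha(j)}$. By Lemma 2.7 there is a compactly supported homeomorphism $g_1$, moving points by less than $3\sigma$, with $c_j\in g_1(W_{\alpha(j)})$ for all $j$.

Enlarge the cells slightly, keeping them disjoint and of diameter less than $\sigma$. Radial contractions in the corresponding balls give a homeomorphism $\omega$, supported in the enlarged cells, that maps each $D_j$ into the neighborhood $g_1(W_{\alpha(j)})$ of its center. Thus $g_2=\omega^{-1}\circ g_1$ moves points by less than $4\sigma$, and $D_j\subseteq g_2(W_{\alpha(j)})$.

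We still have to restore the middle condition in (2). Put
$$K''=g_2h'(K),\qquad U''=g_2h'(V_{k+1}),\qquad L=g_2h'(P)\cup\bigcup_jD_j.$$
The compact set $L$ lies in $U''$ and contains every $b_i$. Moreover, $K''\setminus L$ is countable, and $K''\subseteq\operatorname{co}\{b_i\}+B(0,5\sigma)$.

On each sphere $|y-b_i|=6\sigma$ choose finitely many points $y$ whose convex hull contains $B(b_i,5\sigma)$. We take all these points distinct, and such that the segments $[b_i,y]$ avoid the countable set $K''\setminus L$. The convex hull of all the points $y$ contains $K''$.

If $y\notin L$, move from $y$ toward $b_i$ and stop shortly before first reaching $L$, at a point $y'\in U''$. The points $y'$ can be taken distinct, and the segments $[y',y]$ avoid the closed set $L\cup K''$. Lemma 2.7 gives a compactly supported homeomorphism $g_3$ that fixes $L\cup K''$ pointwise, maps each $y'$ to $y$, and moves points by less than $6\sigma$.

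Set $g=g_3\circ g_2$ and $h_{k+1}=g\circ h'$. Then $g$ moves points by less than $10\sigma$, the components of $U_{k+1}$ are the sets $g(W_\alpha)$, and
$$D_j\subseteq g(W_{\alpha(j)})\quad\text{for all }j. \tag{6}$$
Hence $f_{k+1}\in\mathscr A(U_{k+1})$. All the points $y$ belong to $U_{k+1}$, so $h_{k+1}(K)=K''\subseteq\operatorname{co}U_{k+1}$. Condition (3) holds at stage $k+1$ with $\tau_{k+1}=21\sigma_k$.

*Step 5: The set $U_{k+1}$ is linked.* Let $S'$ be a nonempty saturated subset of $U_{k+1}$, and put $T=\{\alpha\mid g(W_\alpha)\subseteq S'\}$. By (6), a point of $F$ with label $\alpha$ lies in $g(W_\alpha)$. The segments chosen in Step 2 therefore give
$$\alpha\in T,\quad\operatorname{dist}(W_\alpha,W_\beta)<2\sigma\ \Longrightarrow\ \beta\in T.$$
So, for a given $p\in U_k$, either all or none of the indices $\alpha$ with $\operatorname{dist}(p,W_\alpha)<\sigma$ belong to $T$. Let $S$ be the set of those $p$ for which all of them do.

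Both $S$ and $U_k\setminus S$ are open, so $S$ is a union of components of $U_k$. Also $W_\alpha\subseteq S$ if and only if $\alpha\in T$. In particular $S\ne\emptyset$. A point of $F_1$ belongs to $S$ if and only if it belongs to $S'$.

If $S\ne U_k$, the points chosen for $S$ in Step 2 provide a point of $U_{k+1}\setminus S'$ in $\operatorname{co}S'$, which is impossible. Thus $S=U_k$, every index belongs to $T$, and $S'=U_{k+1}$. This completes the induction.

*Step 6: Passing to the limit.* We have $h_{k+1}=g\circ h_k\circ\zeta$. Hence (3) and (4) yield
$$\sup|h_{k+1}-h_k|\le\tau_k+10\sigma_k,\qquad \sup|h_{k+1}^{-1}-h_k^{-1}|\le2r_k.$$
Both bounds are summable. So $h_k$ and $h_k^{-1}$ converge uniformly to mutually inverse continuous maps $h$ and $h^{-1}$. Moreover,
$$\sup|h-\mathrm{id}|\le r_0+31\sum_k\sigma_k\le2r_0,$$
which proves the statement about connected $K$. By (3), the Hausdorff distance between $U_k$ and $h(P)$ tends to zero.

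Let $f=\lim f_k$, and let $p\in\partial^-f(x)$ with $x\ne0$. Given $\varepsilon>0$, inequality (1) holds for $f$, with $q=p$, on a small ball around $x$. It therefore holds for $f_k$ when $k$ is large, and Lemma 1.1 gives $\operatorname{dist}(p,U_k)<\varepsilon$. It follows that $p\in h(P)$.

At the origin there is no Dini subgradient, because $\|f-f_0\|\le r_0/4$ implies $f(x)+f(-x)\le-\frac{r_0}2|x|$. Thus $f$ is Lipschitz and $\partial_af(z)\subseteq h(P)$ for all $z$.

Conversely, (5) holds for $f$. By Lemma 1.1, $f$ has a Dini subgradient within $2^{-k}$ of $h_k(u_k)$ at some point of $G_k$. The choice of the pairs $(G_k,u_k)$ now gives $h(P)\subseteq\partial_af(z)$ for all $z$. This proves assertion 1.

For assertion 2, let $U\supseteq h(K)$ be open and let $p\in h(P)$. Denote by $S$ the saturated set of endpoints of chains in $U$ starting at $p$. Choose $\varepsilon>0$ such that $B(q,\varepsilon)\subseteq U$ for all $q\in h(P)$. For large $k$, the set $U_k$ lies in $U$ and meets each of these balls. Then $S\cap U_k$ is nonempty and saturated in $U_k$, so $U_k\subseteq S$. Consequently $S$ contains each of the balls, and hence $h(P)$. Finally, (2) gives $h(K)\subseteq\operatorname{co}h(P)$ in the limit, so $h(K)\subseteq S$. ∎

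For example, a Lipschitz function on the plane can have a fixed Jordan curve as its approximate subdifferential at every point. Taking $K$ to be a Cantor set extends [10, Corollary 2.2] from one point to all points.

**COROLLARY 2.1.** *Let $X$ be a Banach space of dimension at least two. There are a Lipschitz function $\phi\colon X\to\mathbb R$ and a set $C$, contained in a two-dimensional subspace of $X^*$ and homeomorphic to the Cantor set, such that $\partial_a\phi(z)=C$ for all $z\in X$.*

*Proof.* By Theorem 2.1, there is a Lipschitz function $f$ on $\mathbb R^2$ with $\partial_af\equiv C_0$, where $C_0$ is a Cantor set. Let $T\colon X\to\mathbb R^2$ be a continuous linear surjection and put $\phi=f\circ T$. For every finite-dimensional subspace $L$ with $T(L)=\mathbb R^2$,
$$\partial^-\phi_{x+L}(x)=T^*\partial^-f(Tx)+L^\perp.$$
The upper limit as $x\to z$ is $T^*C_0+L^\perp$. It suffices to intersect over these subspaces $L$, and the intersection is $C=T^*C_0$. ∎

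We can now give the classification. Its first part also removes the additional variable from [10, Lemma 2.3] in every finite dimension $n\ge2$.

**THEOREM 2.2.** *Let $n\ge2$, and let $K\subseteq\mathbb R^n$ be nonempty and compact. There is a Lipschitz function $f\colon\mathbb R^n\to\mathbb R$ for which $\partial_af(z)$ is homeomorphic to $K$*

1. *at some point $z$, in all cases;*
2. *at almost every $z$, if and only if $K$ is a singleton or uncountable;*
3. *at every $z$, if and only if $K$ is a singleton or has no isolated points.*

*Proof.* The necessity of the conditions is Proposition 2.1. Singletons are realized by linear functions, and Theorem 2.1 gives the rest of assertion 3.

A countable $K$ is homeomorphic to a subset $K_1$ of the unit sphere. As in [10], consider $f(x)=\min_{p\in K_1}\langle p,x\rangle$. Its Dini subgradients lie in $K_1$, and $\nabla f(-tp)=p$ for $p\in K_1$ and $t>0$. So $\partial_af(0)=K_1$. It remains to prove assertion 2 for uncountable $K$, which also completes assertion 1.

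Take $h$ from Theorem 2.1, fix $p\in h(P)$, and put $K'=h(K)-p$. Every open neighborhood of $K'$ contains a chain from $0$ to any point of $K'$. Let $E$ be a compact nowhere dense subset of the open unit cube $I$, of measure $\theta>0$. We first construct a function $w$ with $\partial_aw=K'$ on $E$.

Choose a sequence $(z_k,q_k)$ every tail of which is dense in $E\times K'$. Choose distinct points $x_k\in I\setminus E$ with $|x_k-z_k|<1/k$. They accumulate only on $E$. So there are pairwise disjoint closed balls $B_k\subseteq I\setminus E$, centered at $x_k$, with radii at most $\frac12\operatorname{dist}(x_k,E)^2$.

Apply Lemma 2.2 to a chain from $0$ to $q_k$ in the $1/k$-neighborhood of $K'$, with $\eta<1/k$. Rescale the result to $\Psi_k=\lambda_k\Psi((\cdot-x_k)/\lambda_k)$, with support inside $B_k$. The function $w=\sum_k\Psi_k$ has compact support in $I$ and is $\Lambda$-Lipschitz, where $\Lambda=1+\max_{q\in K'}|q|$.

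Since $|w|\le2\Lambda\operatorname{dist}(\cdot,E)^2$, the gradient of $w$ on $E$ is $0\in K'$. On $B_k$, all Dini subgradients of $w$ are within $1/k$ of $K'$, and some are within $1/k$ of $q_k$. Therefore
$$\partial_aw(z)=K'\qquad\text{for all }z\in E.$$
By property 3 of Lemma 2.2, $w$ is of class $C^1$ on an open set $G\subseteq I\setminus E$ of measure $1-\theta$.

Now put $\Omega_0=\mathbb R^n$. Given an open set $\Omega_j$, decompose it, up to a null set, into disjoint open cubes $Q=a_Q+\ell_QI$ with $\ell_Q\le1$ and $\operatorname{diam}Q\le\operatorname{dist}(Q,\mathbb R^n\setminus\Omega_j)$. Define
$$w_j(x)=2^{-j}\ell_Q^2\,w\big((x-a_Q)/\ell_Q\big)\quad\text{on each }Q,\qquad \Omega_{j+1}=\bigcup_Q(a_Q+\ell_QG),$$
and let $w_j=0$ outside these cubes. The sum $f=\sum_jw_j$ is Lipschitz. In each cube of generation zero, $\Omega_j$ occupies the proportion $(1-\theta)^j$ of the measure. Hence almost every $z$ belongs to $a_Q+\ell_QE$ for a cube $Q$ of some generation $j$.

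At such a point, the functions $w_i$ with $i<j$ are of class $C^1$ near $z$. Since $z\notin\Omega_{j+1}$, every cube of a later generation that meets $B(z,r)$ has side at most $r$. So $\sum_{i>j}w_i$ is $\Lambda r$-Lipschitz on $B(z,r)$. It follows that $f-w_j$ is strictly differentiable at $z$. Thus $\partial_af(z)$ is a translate of $2^{-j}\ell_QK'$, which is homeomorphic to $K$. ∎

The homeomorphism in Theorem 2.1 cannot in general be locally Lipschitz. Indeed, if $f$ is differentiable at $z$, then by Lemma 2.1 the distances from $\nabla f(z)$ to the points of $\partial_af(z)$ fill an interval. A constant subdifferential with more than one point therefore has positive one-dimensional Hausdorff measure. No locally Lipschitz image of the middle-third Cantor set has this property.

Nor can the homeomorphism be omitted when $K$ is connected. Suppose that $f$ is Lipschitz and all values of $\partial_af$ lie in the unit sphere. Then $f$ is a viscosity solution of $|\nabla f|=1$, and hence locally semiconcave [3, Section 5.3]. So $\partial_af$ is a singleton almost everywhere. Thus the round sphere is never a constant approximate subdifferential, although for $n\ge2$ some arbitrarily small topological deformation of it is.

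Finally, the assumption $n\ge2$ is necessary. On the line, [10, Theorem 2.2] excludes sets with more than two components even at one point. Moreover, every disconnected value is split by an interval as in the proof of Proposition 2.1, so disconnected values occur only on a meager set. A type that occurs at every point of the line must therefore be that of a point or a compact interval.
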